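# Density estimation with ellipsoidal or sos-convex contours: the cube-root rate in time polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Let $f$ be a bounded density on $\mathbf R^d$ whose contour clusters $\{f\ge\lambda\}$ are ellipsoids or, more generally, compact sublevel sets of sos-convex polynomials of a fixed degree. Their position and shape may change with $\lambda$, and no smoothness is assumed. We construct a randomized estimator which uses a number of real arithmetic operations and semidefinite programs that is polynomial in both $d$ and the sample size $n$. With high probability its $L_1$-error is at most the minimax order $(S/n)^{1/3}$ times a polynomial in $d$ and $\log n$. Here $S$, assumed to be at most $n$, is a logarithmic measure of the spread of $f$. The estimator replaces the global maximization in Polonik's excess mass method by a local search. We also consider polynomial contours of even degree $k\ge6$ without convexity. There the cube-root rate remains statistically attainable, but statistical query algorithms need at least $e^{d/16}/(8n)$ queries to beat the order $n^{-1/(k-2)}$.

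## 1. Introduction

We ask whether a density $f$ on $\mathbf R^d$ can be estimated efficiently, for large $d$, from an assumption on the shape of its contour clusters $\Gamma(\lambda)=\{x:f(x)\ge\lambda\}$. For a class $\mathbb C$ of sets, let $F_{\mathbb C}$ be the set of densities with $\Gamma(\lambda)\in\mathbb C$ for every $\lambda>0$.

Polonik [18] introduced these models together with a general estimator. Let $F_n$ be the empirical measure of $n$ independent observations from $f$. At each level one maximizes over $\mathbb C$ the empirical excess mass $H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}$ of Hartigan [13] and Müller and Sawitzki [16]. The indicators of the maximizers are then integrated over $\lambda$. For Vapnik–Červonenkis (VC) classes and sufficiently light tails, the $L_1$-rate is $n^{-1/3}$ up to logarithms, in every dimension.

The obstacle is computation, which is the first problem raised in Section 4 of [18]. For ellipsoids (Nolan [17]) the route described there passes through all minimum volume ellipsoids of the sample. Enumeration takes time $n^{O(d^2)}$, and the minimum volume problem is NP-hard when $d$ is part of the input (Bernholt [2]). For arbitrary distributions, Gao, Shan, Srinivas and Vijayaraghavan [11] obtain polynomial-time approximations with a volume factor that depends on the condition number and grows with $d$. They also give evidence that such a loss is necessary.

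Fast estimators are known under additional structure. Xu and Samworth [19] treat log-concave densities whose contour clusters are dilates of one body. In the elliptical case this body can be read off from the covariance matrix. In regression, Kalai [14] learns Lipschitz functions with half-space level sets in polynomial time. Polonik's ellipsoid model has no such structure. Centres and axes move with the level, different contours may touch, and $f$ may have jumps, flat parts and very high peaks.

We show that the cube-root rate can nevertheless be attained in time polynomial in $n$ and $d$, at the price of a factor polynomial in $d$ and $\log n$ in the error. This holds for bounded densities with ellipsoidal contours, or with sos-convex contours of any fixed degree.

The method follows one set upwards through the levels and improves it by a Metropolis walk. Three facts make this work.

1. Write the current set as $\{q\ge0\}$ and the target as $\Gamma(\lambda)=\{q^*\ge0\}$. Adding a positive multiple of $q^*$ to $q$ gains only points with $f\ge\lambda$ and loses only points with $f<\lambda$. Hence there is always a direction without a barrier, apart from sampling noise.
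2. For concave polynomials, a small move in this direction changes the set appreciably, unless the set is almost contained in $\Gamma(\lambda)$. So the walk can only be trapped at such sets.
3. Since the excess mass never decreases within a level, the estimator has total mass nearly one or more. This turns approximate inclusion into a two-sided bound.

Sign arguments like the first are familiar from learning noisy half-spaces [8]. Zhang, Liang and Charikar [20] showed that hitting times of such walks are stable under bounded perturbations, and applied this to the empirical zero-one loss. Ascending paths for Metropolis chains also appear in [6]. The third fact adapts Proposition 2.3 and Lemma 5.1 of [18]. Our contribution is the second fact, and a combination of the three which needs no good starting value and loses no power of $n$.

Section 2 describes the estimator. Section 3 gives its rates and a computational lower bound for non-convex contours. Section 4 discusses limitations, and Section 5 contains the proofs.

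## 2. The density estimator

Fix $k\ge2$. Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $\mathbf R^d$, and let $D=\dim\mathcal P$. We identify $\mathcal P$ with Euclidean space $(\mathbf R^D,\|\cdot\|)$ through the basis $(|\alpha|!/\alpha!)^{1/2}x^\alpha$. Our standing assumption is:

**(K)** *$\mathcal K\subset\mathcal P$ is a closed convex cone of concave polynomials. It contains all concave polynomials of degree at most two and is invariant under invertible affine changes of variable. The class $\mathbb C$ consists of the compact sets $\{q\ge0\}$, $q\in\mathcal K$.*

Let $\Pi$ be the projection onto $\mathcal K$. An *operation* is an elementary operation on real numbers, the drawing of a random number, or an evaluation of $\Pi$.

**Examples:** For $k=2$ the model consists of the densities with ellipsoidal contour clusters, and $\Pi$ truncates the eigenvalues of a matrix. For larger $k$ one can take all $q$ such that $-q$ is *sos-convex*, meaning that $-y^T\nabla^2q(x)y$ is a sum of squares of polynomials in $(x,y)$. Then $\Pi$ is a semidefinite program of size polynomial in $d$. For $k=4$ this covers all bounded sets $\{\sum_i(\langle a_i,x\rangle+b_i)^4\le1\}$.

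Throughout,
$$A=(2d\log n)^{a},$$
where $a$ is a sufficiently large constant depending only on $k$. Except in Theorem 3.4 we assume $n\ge\max(A,3)$. We use this without comment to bound fixed powers of $2d\log n$ by $n$.

Let $B$ be the unit ball. Choose $N=(2d)^{a_0}$, with $a_0$ depending only on $k$, such that $N\ge16k^2d(8d)^k$ and
$$N^{-1}\|p\|\le\sup_{B/2}|p|\le\sup_{4d^{3/2}B}|p|\le N\|p\|\qquad(p\in\mathcal P).\tag{2.1}$$
The first inequality can be arranged because each coefficient of $p$ is determined by the restriction of $p$ to a coordinate subspace of dimension at most $k$. Put
$$\Lambda=50D\log n,\qquad b=64dN\Lambda,\qquad\sigma=n^{-2},\qquad\delta=n^{-7}.$$
Let $\mathbb G$ be the class of sets $\{p_1\ge0,\ p_2\ge0,\ p_3<0\}$ with $p_i\in\mathcal P$. By Sauer's lemma it picks out at most $(m+1)^{3D}$ subsets of any $m$ points.

*Improving a set at a fixed level:*

Suppose we are given $\lambda>0$ and a convex body $C=\{q_0\ge0\}$, with $q_0\in\mathcal K$ and $H_{n,\lambda}(C)\ge0$. Choose affine coordinates in which $B\subset C\subset2d^{3/2}B$, transporting $F_n$ and $\mathrm{Leb}$ along. Scale $q_0$ so that $q_0(0)=1$. Put $\Omega=(1+1/d)C$. Then $\lambda\,\mathrm{Leb}(C)\le1$ and $\lambda\,\mathrm{Leb}(\Omega)\le e$.

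Next compute a finitely supported measure $L$ on $\Omega$ such that
$$\lambda\,|L(G)-\mathrm{Leb}(G)|\le1/(8n)\qquad\text{for all }G\in\mathbb G,\ G\subset\Omega.\tag{2.2}$$
Both steps use standard algorithms, which are recalled in Section 5. For $q\in\mathcal P$ define
$$g_q=1_\Omega\min\{1,(1+q/\sigma)^+\},$$
$$h(q)=\int(g_q-g_{q_0})\,d(F_n-\lambda L),\qquad\rho(q)=\lambda\int|g_q-g_{q_0}|\,dL.$$
Thus $g_q$ is a slightly softened indicator of $\{q\ge0\}$. The function $h$ measures the gain in excess mass, and $\rho$ measures the displacement from $C$. For $\kappa,\tau>0$ put
$$W(q)=\frac{h(q)-\kappa\rho(q)}{\tau}-b\|q-q_0\|-n^6\|q-\Pi q\|,$$
$$U=\{q:\ W(q)\ge-\Lambda,\ h(q)\le\tau\}.$$

The *walk* starts uniformly in $q_0+[-\delta,\delta]^D$. At each step it stays at its position $q$ with probability $1/2$. Otherwise it draws $q'$ uniformly from $q+[-\delta,\delta]^D$ and moves there with probability $\min\{1,e^{W(q')-W(q)}\}$.

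**Definition:** A *trial* runs the walk until it leaves $U$, for at most $n^{15}$ steps. It *succeeds* if it ends at a point $q$ with $h(q)>\tau$, and then returns $C'=\{\Pi q+\sigma\ge0\}$. A *round* consists of one trial for each pair of powers of two $\kappa\in[1/(8n),1/8]$ and $\tau\in[1/n,1]$. The round succeeds if one of its trials does, and $C$ is then replaced by the set returned by the first such trial.

**Proposition 2.1:** *Under (2.2), a successful trial returns $C'\in\mathbb C$ with $C/2\subset C'\subset\Omega$ and*
$$H_{n,\lambda}(C')\ge H_{n,\lambda}(C)+1/(2n).$$

*Passing through the levels:*

Let $\bar X$ and $\hat\Sigma$ be the mean and covariance matrix of $F_n$. The ellipsoid
$$C_{-1}=\{x:(x-\bar X)^T\hat\Sigma^{-1}(x-\bar X)\le n\}$$
contains the sample. Put $\lambda_j=(1+1/n)^j/(n\,\mathrm{Leb}(C_{-1}))$. For $j=0,1,\dots$ proceed as follows.

(α) Approximate $H_{n,\lambda_j}(C_{j-1})$ to within $1/n$. If the result is at most $n^{-1/2}$, or if $j=n^2$, set $J=j$ and stop.

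(β) Otherwise perform rounds at level $\lambda_j$, starting from $C_{j-1}$, until a round fails. Call the resulting set $C_j$.

Let $\hat\Gamma(\lambda)=C_j$ for $\lambda_j\le\lambda<\lambda_{j+1}$ and $0\le j<J$. For all other $\lambda$ let $\hat\Gamma(\lambda)=\emptyset$. The estimator is
$$\hat f(x)=\int_0^\infty1_{\hat\Gamma(\lambda)}(x)\,d\lambda.$$
It uses no information about $f$ other than the cone $\mathcal K$.

The approximations in (2.2) and (α) are randomized. We call a run *accurate* if all of them meet their bounds.

**Proposition 2.2:** *The procedure can be implemented with at most $n^{c_0}$ operations, where $c_0$ is an absolute constant, so that the run is accurate with probability at least $1-n^{-2}$. In an accurate run,*
$$\int\hat f\,dx\ge1-3n^{-1/2}-J/n^2.$$

## 3. Rates of convergence

Let $d_1$ denote the $L_1$-distance, and let $F$ be the distribution with bounded density $f$. We measure its spread by
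$$S=1+\log(\ell_n\sup f),\qquad\ell_n=\inf\{\mathrm{Leb}(K):K\text{ convex},\ F(K)\ge1-n^{-2}\}.$$
This quantity is affine invariant and at least $1/2$. It is $O(d+\log n)$ for normal densities and $O(d\log n)$ for multivariate Cauchy densities. Probabilities refer to the sample and the internal randomization together.

The main theorem also allows the model to be slightly wrong.

**Theorem 3.1:** *Assume (K) and $n\ge\max(A,3)$. Let $f$ be a bounded density with $S\le n$. Let $f^*\in F_{\mathbb C}$ have contour clusters $\Gamma^*(\lambda)$, and suppose that $\eta=d_1(f,f^*)\le1/S$. Then, with probability at least $1-3/n$,*
$$d_1(\hat f,f)\le\eta+\int_0^\infty\mathrm{Leb}\big(\hat\Gamma(\lambda)\,\Delta\,\Gamma^*(\lambda)\big)\,d\lambda\le A\big[(S/n)^{1/3}+(S\eta)^{1/2}\big].$$
*In particular, the bound is $A(S/n)^{1/3}$ if $f\in F_{\mathbb C}$.*

**Remark 3.2:** The order $(S/n)^{1/3}$ cannot be improved by any estimator. The model contains all densities $\psi(\mathrm{Leb}(|x|B))$ with $\psi$ a decreasing left-continuous density, and estimating these is equivalent to estimating $\psi$. For decreasing densities on $[0,\ell]$ bounded by $M$, Birgé [3] showed that the minimax $L_1$-risk has order $(s/n)^{1/3}$, where $s=\log(1+M\ell)$, provided $s$ and $n/s$ exceed suitable constants.

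*Uniform distributions and step densities:*

Polonik's estimator has a nearly parametric rate at uniform distributions. The local search keeps this property.

**Theorem 3.3:** *Assume (K) and $n\ge\max(A,3)$. If $f\in F_{\mathbb C}$ takes at most $r\le n$ positive values, then with probability at least $1-3/n$,*
$$d_1(\hat f,f)\le A\big[(r/n)^{1/2}+S/n\big].$$

*Contours which are not convex:*

Let $\mathbb P_k$ be the class of all compact sets $\{q\ge0\}$, $q\in\mathcal P$. It allows several modes.

A *statistical query algorithm of accuracy $n$* sees $F$ only through an oracle. It adaptively submits measurable functions $\phi:\mathbf R^d\to[0,1]$, and the oracle may return any number within $(\mathrm{Var}_F\,\phi/n)^{1/2}$ of $\int\phi\,dF$. This oracle is at least as accurate as the standard model of $n$ observations in [10].

**Theorem 3.4:** *Let $k\ge6$ be even. There are $c_k>0$ and $n_k$ such that the following holds for $n\ge n_k$ and $1\le Q\le e^{d/16}/(8n)$. For every randomized statistical query algorithm of accuracy $n$ making at most $Q$ queries, there are $f\in F_{\mathbb P_k}$ and an oracle for which the output $\tilde f$ satisfies*
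$$P\big(d_1(\tilde f,f)\ge c_k\,n^{-1/(k-2)}\big)\ge1/2.$$
*One can take $\gamma/2\le f\le3\gamma/2$, where $\gamma$ is the standard normal density.*

**Remark 3.5:** This obstruction is computational. Replace (β) by an exhaustive search which chooses $C_j\in\mathbb P_k$ with excess mass at least that of $C_{j-1}$ and within $1/n$ of the supremum. Then Theorem 3.1 holds for $\mathbb P_k$, as we show at the end of Section 5. The densities in Theorem 3.4 have $S=O(d+\log n)$, so a gap appears when $n$ is a sufficiently large power of $d$.

## 4. Concluding Remarks

◆ *Computation:* The exponents $c_0$ and $a$ are large. We prove that polynomial time is possible and do not propose the procedure for practical use. We do not know the smallest power of $d$ in the error that is compatible with polynomial time.

◆ *All convex polynomials:* The cone of all concave polynomials satisfies (K). For $k\ge4$, however, membership in it is NP-hard [1], so $\Pi$ is not a reasonable operation. This is the only reason for the restriction to sos-convexity.

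◆ *Nestedness:* As in [18], the sets $\hat\Gamma(\lambda)$ need not be nested, and $\hat f$ need not belong to the model. Dividing a nonzero $\hat f$ by its integral at most doubles its $L_1$-error.

◆ *Scope of the lower bound:* Theorem 3.4 concerns statistical query algorithms only, whereas our estimator reads the sample itself. It is evidence that convexity matters for efficient estimation, not a lower bound for all polynomial-time algorithms.

## 5. Proofs

**Proof of Proposition 2.1:** Define $h^0,\rho^0,W^0$ like $h,\rho,W$, with $\mathrm{Leb}$ in place of $L$. We have
$$g_q=1_\Omega\int_0^11\{q+s\sigma\ge0\}\,ds,\qquad|g_q-g_{q'}|\le Nn^2\|q-q'\|.\tag{5.1}$$
So $g_q-g_{q_0}$ is an average of differences of two indicators of sets in $\mathbb G$, and its absolute value is the average of the corresponding sums. By (2.2),
$$|h-h^0|\le\frac1{4n},\qquad|\rho-\rho^0|\le\frac1{4n},\qquad|W-W^0|\le\frac12.\tag{5.2}$$
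On $U$ the three penalty terms in $W$ add up to at most $\Lambda+1$. Hence, for $q\in U$,
$$\rho^0(q)\le\frac{2\Lambda\tau}{\kappa},\qquad\|q-q_0\|\le\frac1{32dN},\qquad\|q-\Pi q\|\le2\Lambda n^{-6}.\tag{5.3}$$

Call $p\in\mathcal K$ *near* if $\|p-q_0\|\le1/(8dN)$. In that case $|p-q_0|\le1/(8d)$ on $\Omega$. By concavity, $q_0\ge1/2$ on $C/2$ and $q_0\le-1/d$ on $\partial\Omega$. Concavity and $p(0)\ge1/2$ also give $\{p\ge-\sigma\}\subset(1+2\sigma)\{p\ge0\}$. Therefore every near $p$ satisfies
$$C/2\subset\{p\ge0\}\subset\{p\ge-\sigma\}\subset\Omega,\qquad\lambda\,\mathrm{Leb}\{-\sigma\le p<0\}\le6d\sigma.\tag{5.4}$$

Since $q_0\in U$, the final point $q$ of a trial is within $\sqrt D\,\delta$ of $U$. The map $\Pi$ is a contraction fixing $q_0$. So (5.3) shows that $p=\Pi q$ is near and that $\|p-q\|\le3\Lambda n^{-6}$. By (5.1), $|g_p-g_q|\le n^{-3}$.

Now $1_{C'}\ge g_p$ and $g_{q_0}\ge1_C$, and the differences are supported on the thin sets in (5.4). For a successful trial this gives
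$$H_{n,\lambda}(C')-H_{n,\lambda}(C)\ge h^0(q)-4n^{-3}-12d\sigma\ge\frac3{4n}-4n^{-3}-12dn^{-2}\ge\frac1{2n}.\qquad\square$$

**Proof of Proposition 2.2:** Consider a convex body with a separation oracle, lying between two known concentric balls whose radii have ratio polynomial in $d$. The following can be done in time polynomial in $d$, $1/\varepsilon$ and $\log(1/\beta)$:

- finding coordinates in which the body lies between $B$ and $\sqrt d\,(d+1)B$ ([12], Theorem 4.6.1);
- computing its volume with relative error $\varepsilon$, with failure probability $\beta$ [9];
- drawing a point whose law is within $\varepsilon$ of the uniform law in total variation [9, 15].

For our bodies the gradient of the defining polynomial provides separation. The first body is an explicit ellipsoid, and Proposition 2.1 provides the two balls for each later one.

Take $L$ to be the estimated volume of $\Omega$ times the empirical measure of $n^4$ independent, nearly uniform points of $\Omega$. Let $\varepsilon$ and $\beta$ be small fixed powers of $1/n$. By the VC inequality, (2.2) then fails with probability at most $n^{-10}$. The same can be arranged in (α), because $\lambda_j\mathrm{Leb}(C_{j-1})\le2$.

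As long as the run is accurate, the excess mass in (β) lies in $(0,1]$. By Proposition 2.1 there are at most $2n+1$ rounds per level, and at most $3n^3$ rounds in all. This gives the bounds on the probability and on the number of operations. A run which exceeds the latter bound is aborted.

Finally,
$$H_{n,\lambda_{j+1}}(C_j)\ge H_{n,\lambda_j}(C_{j-1})-(\lambda_{j+1}-\lambda_j)\mathrm{Leb}(C_j).$$
Summing over $j<J$ yields $\int\hat f\ge1-1/n-H_{n,\lambda_J}(C_{J-1})$. If $J<n^2$, the last excess mass is at most $n^{-1/2}+1/n$. If $J=n^2$, the assertion is trivial. $\square$

**Proof of Theorem 3.1:** Put $\alpha=4[3D\log(2n+1)+\log(8n)]/n$. By the relative deviation inequalities of Vapnik and Červonenkis ([4], Theorem 5.1), with probability at least $1-1/n$ we have $F-F_n\le\sqrt{\alpha F}$ and $F_n-F\le\sqrt{\alpha F_n}$ on all of $\mathbb G$. With $v=100D\log n$ this implies
$$|F_n(G)-F(G)|\le\kappa F(G)+\frac v{n\kappa}\qquad(G\in\mathbb G,\ 0<\kappa\le1).\tag{5.5}$$
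Put $A_1=2^{11}N^3b\Lambda v$ and
$$Z(\lambda,\varepsilon)=\{|f^*-\lambda|<\varepsilon\lambda\},\qquad R(\lambda,\varepsilon)=\frac1{n\varepsilon^2}+\frac\eta\varepsilon+\lambda\,\mathrm{Leb}(Z(\lambda,\varepsilon)).$$
The main step is the following result, proved later in this section.

**Proposition 5.1:** *Fix a sample satisfying (5.5). Consider a round at level $\lambda$, started from $C$ with $H_{n,\lambda}(C)\ge0$ and using a measure $L$ which satisfies (2.2). If*
$$\lambda\,\mathrm{Leb}(C\setminus\Gamma^*(\lambda))>A_1R(\lambda,\varepsilon)$$
*for some $\varepsilon\in[1/n,1/2]$, then the round succeeds with probability at least $1-2n^{-10}$.*

Apply this to each round, conditionally on the past. Every $C_j$ is the starting set of a failed round. So, given (5.5), with probability at least $1-1/n$ the run is accurate and
$$\lambda_j\mathrm{Leb}(C_j\setminus\Gamma^*(\lambda_j))\le A_1R(\lambda_j,\varepsilon)\qquad(0\le j<J,\ 1/n\le\varepsilon\le1/2).\tag{5.6}$$

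We next bound $J$. Let $M=\sup f$. Choose a convex $K$ with $F(K)\ge1-n^{-2}$ and $M\,\mathrm{Leb}(K)\le e^S$. With probability at least $1-1/n$ it contains the sample. By John's theorem, $K$ lies in an ellipsoid of volume at most $d^d\mathrm{Leb}(K)$. In coordinates where this ellipsoid is $B$, the eigenvalues of $\hat\Sigma$ are at most one. Hence $\mathrm{Leb}(C_{-1})\le n^{d/2}d^d\mathrm{Leb}(K)$, and $\log(2M/\lambda_0)\le9Sd\log n$.

For $\lambda\ge2M$, (5.5) with $\kappa=1$ gives $H_{n,\lambda}(C)\le F_n(C)-2F(C)\le v/n$ for all $C\in\mathbb C$. The procedure stops at such a level, so
$$J\le19\,nSd\log n.\tag{5.7}$$

Let $I$ be the integral in the theorem. Since $\int\mathrm{Leb}(\Gamma^*(\lambda))\,d\lambda=1$,
$$I=2\int\mathrm{Leb}(\hat\Gamma(\lambda)\setminus\Gamma^*(\lambda))\,d\lambda+1-\int\hat f\,dx.$$
Replacing $\Gamma^*(\lambda)$ by the larger set $\Gamma^*(\lambda/(1+1/n))$ changes the first integral by at most $1/n$. For $\lambda<\lambda_{j+1}$ the larger set contains $\Gamma^*(\lambda_j)$. Thus (5.6) and Proposition 2.2 give, for any $\varepsilon_j\in[1/n,1/2]$,
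$$I\le\frac{2A_1}n\sum_{j<J}R(\lambda_j,\varepsilon_j)+5n^{-1/2}+\frac J{n^2}.\tag{5.8}$$

For $y>0$ and $\varepsilon\in[1/n,1/2]$, at most $7n\varepsilon$ indices satisfy $|y-\lambda_j|<\varepsilon\lambda_j$, and each of them has $\lambda_j\le2y$. Taking $y=f^*(x)$ and integrating over $x$ gives
$$\frac1n\sum_j\lambda_j\mathrm{Leb}(Z(\lambda_j,\varepsilon))\le14\varepsilon.\tag{5.9}$$
Use the common value $\varepsilon_j=\frac14[(S/n)^{1/3}+(S\eta)^{1/2}]$ in (5.8). By (5.7), (5.9) and $\eta\le2(S\eta)^{1/2}$, the second inequality of the theorem follows. The first follows from $d_1(\hat f,f^*)\le I$, which is Fubini's theorem. $\square$

**Proof of Theorem 3.3:** Take $f^*=f$, with positive values $y_1,\dots,y_r$. The derivation of (5.7)–(5.9) did not use $S\le n$. Put $\varepsilon_*=\frac12(r/n)^{1/2}$ and
$$\varepsilon_j=\max\Big\{\varepsilon_*,\ \min\big(\tfrac12,\ \min_i|y_i/\lambda_j-1|\big)\Big\}.$$
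If $\varepsilon_j>\varepsilon_*$, then $Z(\lambda_j,\varepsilon_j)$ is empty. By (5.9), the sets $Z$ therefore contribute at most $28A_1\varepsilon_*$ to (5.8).

For $t\in[\varepsilon_*,1/2]$, at most $7rnt$ indices have $\varepsilon_j<t$. Hence
$$\sum_{j<J}\varepsilon_j^{-2}\le4J+\int_{\varepsilon_*}^{1/2}2t^{-3}\cdot7rnt\,dt\le4J+\frac{14rn}{\varepsilon_*}.$$
Insert this into (5.8) and use (5.7). $\square$

**Proof of Theorem 3.4:** We use the hidden direction method of [7, 10], with a narrow perturbation whose first moments vanish. Constants $c$ depend only on $k$ and may change from line to line.

Let $r=(k-4)/2\ge1$ and $w(y)=(1+y^2)^{-r-1}$. For $\theta\in\mathbf R^{r+1}$ put
$$G_\theta(y)=\exp\Big(w(y)\sum_{i=0}^r\theta_iy^i\Big)-1.$$
For small $\theta$ we have $|G_\theta(y)|\le c|\theta|(1+|y|)^{-r-2}$. Consider the equations
$$\int G_\theta(y)\,y^je^{-\varepsilon^2y^2/2}\,dy=0,\qquad0\le j<r.$$
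Their left sides, and the derivatives of these in $\theta$, are continuous near $(\theta,\varepsilon)=(0,0)$. At that point the equations hold, and the Jacobian in $\theta_0,\dots,\theta_{r-1}$ is the positive definite matrix $(\int y^{i+j}w\,dy)$. By the implicit function theorem we may fix a small $\theta_r>0$ and solve the equations for all small $\varepsilon\ge0$. The solutions remain in a compact set not containing $0$, on which $|G_\theta|\le1/2$.

Let $g(t)=G_\theta(t/\varepsilon)$, and let $\gamma_1$ be the standard normal density on the line. Then $g$ is orthogonal in $L_2(\gamma_1)$ to all polynomials of degree less than $r$, and
$$\int g^2\gamma_1\,dt\ge\varepsilon/c,\qquad\int|g(t)|\,|t|^r\,dt\le c\,\varepsilon^{r+1}.$$
For a unit vector $z$ put $g_z(x)=g(\langle z,x\rangle)$ and $f_z=(1+g_z)\gamma$. This is a density. Taking logarithms in $f_z\ge\lambda$ and dividing by $w(\langle z,x\rangle/\varepsilon)$ gives a polynomial inequality of degree $2r+4=k$. Thus $f_z\in F_{\mathbb P_k}$.

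Expand $g=\sum\beta_je_j$ in the orthonormal Hermite polynomials. They satisfy $e_j'=\sqrt j\,e_{j-1}$ and Cramér's bound $|e_j(t)|\le2e^{t^2/4}$. In $\beta_j=\int ge_j\gamma_1$ we may subtract from $e_j$ its Taylor polynomial of degree $r-1$ at zero. This gives $|\beta_j|\le cj^{r/2}\varepsilon^{r+1}$. For $|\langle z,z'\rangle|\le1/2$ we obtain
$$\Big|\int g_zg_{z'}\gamma\,dx\Big|=\Big|\sum_j\beta_j^2\langle z,z'\rangle^j\Big|\le c'\varepsilon^{k-2}.$$
Choose $\varepsilon$ by $c'\varepsilon^{k-2}=1/(4n)$. Since $|g_z-g_{z'}|\le1$, such pairs satisfy, for large $n$,
$$d_1(f_z,f_{z'})\ge\int(g_z-g_{z'})^2\gamma\,dx\ge\varepsilon/c.\tag{5.10}$$
Hoeffding's inequality for random sign vectors provides a set $\mathcal Z$ of $\lfloor e^{d/16}\rfloor\ge4Qn$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value.

Let the oracle answer $\int\phi\gamma$ whenever this is permitted. Put $s^2=\mathrm{Var}_\gamma\,\phi$. The variance under $f_z$ is at least $s^2/2$. So this answer is forbidden for $f_z$ only if $|\int\phi g_z\gamma|>s/\sqrt{2n}$. Suppose this happens for $m\ge1$ members of $\mathcal Z$. The Cauchy–Schwarz inequality gives, with suitable signs,
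$$\frac{m^2}{2n}<\int\Big(\sum\pm g_z\Big)^2\gamma\,dx\le\frac m4+\frac{m^2}{4n},$$
and hence $m<n$.

Fix the internal randomness of the algorithm. For at least three quarters of the $z\in\mathcal Z$, all its queries are answered as under $\gamma$, and it returns the same output. By (5.10), this output is at distance less than $\varepsilon/(2c)$ from at most one $f_z$. So the error is at least $\varepsilon/(2c)$ for at least half of $\mathcal Z$. Averaging over the internal randomness completes the proof. $\square$

*Proofs of the auxiliary results:*

Proposition 5.1 rests on two lemmas. The first says that a convex body responds to a small move towards the target.

**Lemma 5.2:** *Let $p,u\in\mathcal P$ be concave, and let $E=\{p\ge0\}$ be a convex body. Then*
$$\mathrm{Leb}(E\cap\{p+u<0\})\ge\frac1N\min\Big\{1,\frac{\sup_E|u|}{\sup_Ep}\Big\}\,\mathrm{Leb}(E\cap\{u<0\}).$$

The second says that one direction without a barrier suffices for the walk to escape.

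**Lemma 5.3:** *Let $0<\delta\le1$. Let $W:\mathbf R^D\to\mathbf R$ be measurable, with $W(0)=0$ and $|W(x)-W(y)|\le2$ whenever $\|x-y\|_\infty\le\delta$. Let $U$ be a measurable subset of the unit ball on which $W\le1$. Suppose that some $u$ with $\|u\|\le1$ satisfies*
$$x+u\notin U,\qquad W(x+tu)\ge W(x)-3\qquad(x\in U,\ 0\le t\le1).$$
*Let $(\xi_i)$ be the unstopped walk of Section 2, started uniformly in $[-\delta,\delta]^D$. Then, with an absolute constant $c>0$,*

*(a) $P(\xi_0,\dots,\xi_T\in U)\le e^2\delta^{-D/2}\exp(-c\,\delta^2T/D)$;*

*(b) $P(\min_{i\le T}W(\xi_i)<-\Lambda)\le e^2(T+1)^{D+1}e^{-\Lambda}$.*

**Proof of Proposition 5.1:** Write $\Gamma=\Gamma^*(\lambda)$ and $Z=Z(\lambda,\varepsilon)$. Choose powers of two $\kappa\in(\varepsilon/8,\varepsilon/4]$ and $\tau\in[\tau_0,2\tau_0)$, where
$$\tau_0=2\kappa\lambda\,\mathrm{Leb}(Z)+\frac{2v}{n\kappa}+2\eta.$$
Then $\tau/\kappa\le256\,vR(\lambda,\varepsilon)$, so the hypothesis gives
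$$1\ge\lambda\,\mathrm{Leb}(C\setminus\Gamma)>8N^3b\Lambda\,\tau/\kappa.\tag{5.11}$$
In particular $1/n\le\tau\le1$, and the round contains the trial with these parameters.

Since $\Gamma$ is compact, it is defined by a nonzero polynomial. Write $\Gamma=\{u\ge0\}$ with $u\in\mathcal K$ and $\|u\|=1/b$. We verify the assumptions of Lemma 5.3, with $q_0$ as the origin.

*Regularity.* By (5.1), $W^0$ has Lipschitz constant at most $5Nn^3+b+n^6\le2n^6$. So it changes by at most one in a step of the walk, and by (5.2) $W$ changes by at most two. The conditions on $U$ follow from its definition and (5.3).

*No barrier in direction $u$.* Let $F^*$ have density $f^*$. By (5.5),
$$|F_n(G)-F^*(G)|\le\kappa F^*(G)+\frac v{n\kappa}+\eta\qquad(G\in\mathbb G).$$
Since $4\kappa\le\varepsilon$, we have the pointwise bounds
$$(1-\kappa)f^*-(1+\kappa)\lambda\ge-2\kappa\lambda1_Z\quad\text{on }\Gamma,$$
$$(1-\kappa)\lambda-(1+\kappa)f^*\ge-2\kappa\lambda1_Z\quad\text{on }\Gamma^c.$$
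Consequently, all $G^+,G^-\in\mathbb G$ of finite volume with $G^+\subset\Gamma$ and $G^-\subset\Gamma^c$ satisfy
$$H_{n,\lambda}(G^+)-H_{n,\lambda}(G^-)\ge\kappa\lambda\,\mathrm{Leb}(G^+\cup G^-)-\tau_0.\tag{5.12}$$
For any $q\in\mathcal P$ and $t\in[0,1]$, (5.1) gives $g_{q+tu}-g_q=\int_0^1(1_{G_s^+}-1_{G_s^-})\,ds$, where
$$G_s^+=\Omega\cap\{q<-s\sigma\le q+tu\}\subset\Gamma,$$
$$G_s^-=\Omega\cap\{q+tu<-s\sigma\le q\}\subset\Gamma^c.$$
Integrating (5.12) over $s$ shows that $h^0-\kappa\rho^0$ decreases by at most $\tau_0$ from $q$ to $q+tu$. The term $b\|q-q_0\|$ increases by at most one. The distance to $\mathcal K$ does not increase, because $\mathcal K+tu\subset\mathcal K$. Together with (5.2) this gives $W(q+tu)\ge W(q)-3$.

*The shift by $u$ leaves $U$.* Suppose that both $q$ and $q+u$ lie in $U$. Put $p=\Pi q$ and $E=\{p\ge0\}$. By (5.3), both $p$ and $p+u$ are near. By (5.1), $g_p$ and $g_{p+u}$ are uniformly within $n^{-3}$ of $g_q$ and $g_{q+u}$, respectively. So (5.3) and (5.4) give
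$$\lambda\,\mathrm{Leb}(E\cap\{p+u<0\})\le\rho^0(q)+\rho^0(q+u)+2en^{-3}+6d\sigma\le5\Lambda\tau/\kappa,$$
$$\lambda\,\mathrm{Leb}(C\setminus E)\le\rho^0(q)+en^{-3}+6d\sigma\le3\Lambda\tau/\kappa.$$
Since $B/2\subset E$, (2.1) gives $\sup_E|u|\ge1/(Nb)$. For $x\in C$ the point $-x/(2d^{3/2})$ also lies in $C$, so concavity gives $q_0\le1+2d^{3/2}$. Hence $\sup_Ep\le N$. Lemma 5.2 now yields $\lambda\,\mathrm{Leb}(E\setminus\Gamma)\le5N^3b\Lambda\tau/\kappa$. Adding the bound for $C\setminus E$ contradicts (5.11).

Apply Lemma 5.3 with $\delta=n^{-7}$ and $T=n^{15}$. Both probabilities are at most $n^{-10}$. Outside these two events the walk leaves $U$ by time $T$, at a point where $W\ge-\Lambda$. At that point $h>\tau$, so the trial succeeds. $\square$

**Proof of Lemma 5.2:** Scale $p$ and $u$ together so that $\sup_Ep=1$, and put $t=\sup_E|u|$. If $t>1$, replacing $u$ by $u/t$ only shrinks the set on the left. So assume $0<t\le1$.

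Let $x_1$ maximize $u$ on $E$, and put $u_1=u(x_1)$. A uniform point of $E$ can be written as $X=x_1+V(Y-x_1)$, where $Y\in\partial E$, and $V$ is independent of $Y$ with distribution function $s^d$ on $[0,1]$. Put
$$m=\mathrm E\,u^-(Y),\qquad\theta=P(u(X)<0).$$

By Markov's inequality, a polynomial of degree at most $k$ which is bounded by one on $[0,1]$ has derivative bounded by $2k^2$ there. Since $p(Y)=0$, it follows that
$$(p+u)(X)\le u(Y)+4k^2(1-V).$$
Also $P(1-V<s)\ge s$ for $0\le s\le1$. Therefore
$$P\big((p+u)(X)<0\big)\ge m/(4k^2).\tag{5.13}$$

We bound $m$ from below in two ways. The inequality of Brudnyi and Ganzburg [5] states that
$$\sup_E|u|\le\big(4d\,\mathrm{Leb}(E)/\mathrm{Leb}(E')\big)^k\sup_{E'}|u|$$
for measurable $E'\subset E$ of positive measure. Take $E'=E\cap\{|u|\le2\,\mathrm E|u(X)|\}$, which has at least half the volume of $E$. With $N_0=2(8d)^k$ we obtain $\mathrm E|u(X)|\ge t/N_0$. By concavity, $u$ is nonincreasing along the segment from $x_1$ to $Y$. Hence
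$$m\ge\mathrm E\,u^-(X)\ge t/N_0-u_1^+.$$

Next suppose $u_1>0$. If $u(Y)<0$, let $s_0$ be the value of the parameter at which $u$ vanishes on the segment. Concavity gives $u^-(Y)\ge u_1(1-s_0)\ge u_1(1-s_0^d)/d$. Taking expectations, $m\ge u_1\theta/d$.

Use the first bound if $u_1\le t/(2N_0)$, and the second otherwise. In both cases $m\ge t\theta/(2dN_0)$. The lemma follows from (5.13), since $N\ge8k^2dN_0$. $\square$

**Proof of Lemma 5.3:** The walk is reversible for the measure $\pi(dx)=e^{W(x)}dx$. Its transition operator $\mathsf P$ on $L_2(\pi)$ is self-adjoint. It is positive semidefinite because the walk stays put with probability at least $1/2$.

Let $\phi\in L_2(\pi)$ vanish outside $U$. Let $\omega(x)$ be the mean of $(\phi(x)-\phi(y))^2$ over $y\in x+[-\delta,\delta]^D$. Since every proposal is accepted with probability at least $e^{-2}$,
$$\langle\phi,(\mathrm{Id}-\mathsf P)\phi\rangle_\pi\ge\frac1{4e^2}\int\omega\,d\pi.$$

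Put $m=\lceil\sqrt D/\delta\rceil$ and $w=u/m$, so that $\|w\|_1\le\delta$. The proposal cubes at $x$ and $x+w$ share at least half of their volume. Averaging over their intersection gives
$$(\phi(x)-\phi(x+w))^2\le4\omega(x)+4\omega(x+w).$$
For $x\in U$ we have $\phi(x+u)=0$, and therefore
$$\phi(x)^2\le8m\sum_{i=0}^m\omega(x+iw).$$
Multiply by $e^{W(x)}$, use $e^{W(x)}\le e^3e^{W(x+iw)}$ in the $i$-th term, and integrate over $U$. This gives
$$\|\phi\|_\pi^2\le64e^5m^2\,\langle\phi,(\mathrm{Id}-\mathsf P)\phi\rangle_\pi.$$
Thus the positive semidefinite operator $\mathsf P_U=1_U\mathsf P1_U$ has norm at most $1-c\,\delta^2/D$.

Let $\mu$ be the density of $\xi_0$ with respect to $\pi$. Then $\mu\le e^2(2\delta)^{-D}$, and hence $\|\mu\|_\pi^2\le e^2(2\delta)^{-D}$. Also $\pi(U)\le e\,2^D$. The probability in (a) equals $\langle\mu,\mathsf P_U^T1_U\rangle_\pi$, so (a) follows from the Cauchy–Schwarz inequality.

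By invariance of $\pi$, every $\xi_i$ has Lebesgue density at most $e^2(2\delta)^{-D}e^W$. For $i\le T$ it lies in a cube of volume $(2\delta(T+1))^D$. Integrating over $\{W<-\Lambda\}$ and summing over $i$ proves (b). $\square$

**Proof of Remark 3.5:** Inequality (5.12) does not use concavity. Apply it with $G^+=\Gamma^*(\lambda_j)\setminus C_j$ and $G^-=C_j\setminus\Gamma^*(\lambda_j)$. For the exhaustive search its left side is at most $1/n\le\tau_0$. Hence $\lambda_j\mathrm{Leb}(C_j\,\Delta\,\Gamma^*(\lambda_j))\le2\tau_0/\kappa$, which implies (5.6). The mass bound in Proposition 2.2 and the rest of the proof of Theorem 3.1 apply unchanged. $\square$

## References:

[1] Ahmadi, A.A., Olshevsky, A., Parrilo, P.A. and Tsitsiklis, J.N. (2013). NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* **137** 453–476.

[2] Bernholt, T. (2006). Robust estimators are hard to compute. Technical report, Universität Dortmund.

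[3] Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[5] Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

[6] Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.

[7] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th FOCS*.

[8] Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Proc. 33rd COLT*.

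[9] Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* **38** 1–17.

[10] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**, Article 8.

[11] Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

[12] Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[13] Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

[14] Kalai, A.T. (2007). Learning nested halfspaces and uphill decision trees. *Proc. 20th COLT*.

[15] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

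[16] Müller, D.W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

[17] Nolan, D. (1991). The excess-mass ellipsoid. *J. Multivariate Anal.* **39** 348–371.

[18] Polonik, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61–81. Numbered references are to the Heidelberg preprint.

[19] Xu, M. and Samworth, R.J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49** 650–672.

[20] Zhang, Y., Liang, P. and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *Proc. 30th COLT*. arXiv:1702.05575.
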